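# When Fast MUSIC Beats MUSIC: A Sharp Threshold on the Number of Covariance Columns

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fast MUSIC builds a pseudo-spectrum from $p$ columns of an $M\times M$ sample covariance matrix, and it has been analyzed as an approximation to MUSIC. We ask instead how many columns it takes to find a target. We consider a uniform linear array with Gaussian sources, white Gaussian noise, $N$ snapshots, and $M\to\infty$ with $c=M/N$ fixed. At array signal-to-noise ratio $\ell$, the threshold is
$$p\,\big[\ell^2/c+\ell-\log(1+\ell)\big]=\log M .$$
Above it, for $1\ll p\le\sqrt M$, the Nyström pseudo-spectrum without rank restriction locates any fixed number of targets. They must be $4/\sqrt M$ apart and have source covariance at least $\ell I$, but they may be arbitrarily strong. Below it, no algorithm reading $p$ adaptively chosen columns can detect a single target of unknown direction. In particular, $\lceil\log M\rceil$ columns locate a single target at some SNRs where exact MUSIC misses it. The customary rank restriction destroys this gain: for one target and $p\le M^{1/5}$, it fails whenever $\ell=o(\sqrt{\log M})$. For one target above the breakdown point of MUSIC, we also find the sharp number of power iterations, which is of order $\log\log M$.

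**Index Terms**—Massive-MIMO radar, fast MUSIC, the Nyström method, rank restriction, threshold effect, query lower bounds.

## I. INTRODUCTION

Large antenna arrays give a radar fine angular resolution, but they make subspace processing expensive. With $M$ antennas and $N$ snapshots, MUSIC [2] locates $K$ targets from the top $K$ eigenvectors of the $M\times M$ sample covariance matrix $S$. Li, Wang, Zhang, Cao and Zhao [1] proposed to obtain these vectors from $p\ll M$ columns of $S$ by the Nyström method, or from a few power iterations.

Existing guarantees measure how closely such shortcuts reproduce the exact computation. The Nyström bound in [1] has relative error of order $\sqrt{M/p}\,\sigma_{K+1}(S)/\sigma_K(S)$, so it needs an eigenvalue ratio of order $\sqrt{M/p}$. Nyström approximations of sample covariances are also studied in [3], [4], and applied to ESPRIT in [5]. The recent eigenvector guarantee of Bhattacharjee, Musco and Rutkowski [6] uses $\tilde O(1/\epsilon)$ columns for residual $\epsilon M$ on positive semi-definite matrices with bounded entries. It therefore needs about $M$ columns to resolve a bounded eigenvalue.

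Exact MUSIC has a limit of its own. Let $\ell$ be $M$ times the per-antenna SNR and let $c=M/N$. MUSIC is consistent for widely spaced targets with $\ell>\sqrt c$ [9], and its signal subspace breaks down below that level [7], [8]. An approximation to MUSIC might be expected to inherit this limit.

There is a small discrepancy in [1]. Algorithm 1 there keeps the top $K$ Nyström directions, while Theorem 1 there concerns all $p$ of them. This leads to our question: *does the difference matter, and how many columns does it take to find a target?* The existing theory does not answer it, for two reasons.

- A pseudo-spectrum can peak in the right place although its subspace is almost orthogonal to the true one. Subspace perturbation bounds say nothing in this regime.
- False peaks must be excluded at all angles simultaneously, including in the sidelobes of strong targets. For the Nyström method, [1] left this side open.

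Our contributions are asymptotic and concern the Gaussian model of Section III. Define
$$D(\ell)=\frac{\ell^2}{c}+\ell-\log(1+\ell). \tag{1}$$

- With all $p$ directions kept, $1\ll p\le\sqrt M$ and $pD(\ell)\ge(1+\epsilon)\log M$, fast MUSIC locates any fixed number of targets that are $4/\sqrt M$ apart and have source covariance at least $\ell I$. No upper bound on their powers is needed.
- The constant is optimal. If $pD(\ell)\le(1-\epsilon)\log M$, then $p$ adaptively chosen columns cannot distinguish one target of unknown direction from pure noise. No non-adaptive sketch with $p$ columns locates it reliably either.
- With the rank restriction, one target and $p\le M^{1/5}$, the algorithm fails for $\ell=o(\sqrt{\log M})$. The two versions thus lie on opposite sides of exact MUSIC.
- For one target with fixed $\ell>\sqrt c$, the power method needs an explicit multiple of $\log\log M$ iterations. The bound in [1] requires order $\log M$.

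The converse combines known tools: likelihood-ratio moments for adaptive queries [11], conditioning of Wishart matrices [12], and the truncated second moment [13]. Writing the Nyström approximation as a projection of the data follows [3]. The failure of exact MUSIC serves as our baseline. The eigenvector estimate behind it is known [10], and we include a short proof for the complex model.

Sections II and III give the notation and the model. Section IV describes the algorithms, Section V states the theorems, Section VI evaluates the thresholds, and Section VII concludes. The proofs are in the Appendix.

## II. NOTATION

Logarithms are natural. The norm $\|\cdot\|$ is the Euclidean or spectral norm, $\sigma_i(\cdot)$ is the $i$-th largest singular value, and $P_{\mathcal V}$ is the orthogonal projector onto $\mathcal V$. A standard Gaussian matrix has independent $\mathcal{CN}(0,1)$ entries. Distances between angles are measured on the circle. The *DFT angles* are $2\pi b/M$ for $0\le b<M$.

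Limits are taken as $M\to\infty$ with $c$ and $K$ fixed. The angles, powers and $p$ may depend on $M$. The symbols $O_P$ and $o_P$ denote orders in probability, and "with high probability" means with probability $1-o(1)$.

**TABLE I. Commonly used notation.**

| Notation | Definition |
|---|---|
| $M,\ N,\ c$ | antennas, snapshots, and $M/N$ |
| $K$ | number of targets |
| $p$ | number of columns read |
| $\ell$ | array SNR of the weakest target |
| $\tau(\ell)$ | $(1+\ell)(1+\ell+c)/(1+c)$ |

## III. SYSTEM MODEL

### A. Array Model

For a half-wavelength uniform linear array, an angle of arrival $\theta$ corresponds to $\omega=\pi\sin\theta$. The unit steering vector is $a(\omega)=M^{-1/2}(e^{jm\omega})_{m=0}^{M-1}$, and
$$|a(\omega)^Ha(\omega')|\le \frac{\pi}{M|\omega-\omega'|}. \tag{2}$$
Let $a_k=a(\omega_k)$ and $A=[a_1,\dots,a_K]$. The data are
$$Y=AX+Z,\qquad S=\tfrac1N YY^H .$$
Here $Z$ is an $M\times N$ standard Gaussian matrix. The columns of $X$ are independent $\mathcal{CN}(0,\Phi)$ vectors, independent of $Z$. Each snapshot has covariance $R=I+A\Phi A^H$. For a single target we set $\Phi=\ell$.

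### B. Target Detection and Estimation

A matrix $\tilde U$ with orthonormal columns defines the pseudo-spectrum
$$\tilde P(\omega)=\frac{1}{1-\|\tilde U^Ha(\omega)\|^2}. \tag{3}$$
Exact MUSIC takes $\tilde U$ to be the top $K$ eigenvectors of $S$. All methods below use the same *peak rule*. Choose a maximizer of (3), delete the open arc of radius $2/\sqrt M$ around it, and repeat until $K$ angles are chosen. The search is over the continuum.

## IV. LOW-RANK APPROXIMATIONS

### A. The Nyström Method

Let $\Pi$ consist of $p$ distinct columns of $I_M$, chosen uniformly at random. Put
$$C=S\Pi,\qquad W=\Pi^HS\Pi,\qquad F=CW^{-1/2}.$$
The Nyström approximation is $\tilde S=FF^H$. The *rank-restricted* algorithm of [1] takes $\tilde U$ to be the top $K$ left singular vectors of $F$. Omitting that step gives the pseudo-spectrum considered in [1, Theorem 1].

**Algorithm 1: Fast MUSIC without rank restriction.**

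1. Read the $p$ sampled columns $C$.
2. Compute an orthonormal basis $\tilde U$ of their span.
3. Apply the peak rule to (3).

Steps 1 and 2 cost $O(Mp^2)$ operations. The algorithm does not use the noise level or the target powers.

### B. The Power Method

For one target, the second algorithm of [1] amounts to taking $\tilde U=S^tg/\|S^tg\|$, where $t$ is the number of products with $S$. We draw $g$ from $\mathcal{CN}(0,I_M)$.

## V. PERFORMANCE BOUNDS FOR FAST MUSIC

### A. Overview of the Theories

The quantity to follow is $(M/p)\|\tilde U^Ha(\omega)\|^2$. It is close to $1$ at a typical empty angle, and at least about $\tau(\ell)$ at a target. An empty angle reaches that level with probability roughly $e^{-pD(\ell)}$. There are about $M$ distinguishable angles, which gives the threshold.

At low SNR, each of the $p$ directions carries a small share of the evidence, and the rank restriction discards almost all of it. Keeping every direction is close to maximum likelihood. By Lemma 8, the maximum-likelihood angle of one target given the columns maximizes $a(\omega)^H\tilde Sa(\omega)$, and at low SNR $\tilde S$ is nearly a multiple of $\tilde U\tilde U^H$. Unlike $\tilde S$, the projector also caps the sidelobes of strong targets.

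### B. Sufficient Number of Columns

**Theorem 1.** *Fix $\epsilon>0$. Suppose that the $K$ targets are pairwise at least $4/\sqrt M$ apart and that $\Phi\succeq\ell I$. Let $p\to\infty$ with $p\le\sqrt M$ and*
$$pD(\ell)\ge(1+\epsilon)\log M .$$
*Then the output of Algorithm 1 satisfies, after relabeling,*
$$\max_k|\hat\omega_k-\omega_k|=O_P\Big(\frac{1}{M\min\{\ell,1\}}\Big).$$

For fixed $\ell$, the error is a bounded number of beamwidths and $O(\log M)$ columns suffice. For $\log M\ll p\le\sqrt M$, the threshold SNR is
$$\ell\sim\sqrt{\frac{2c}{2+c}\cdot\frac{\log M}{p}} .$$
It reaches order $M^{-1/4}\sqrt{\log M}$ at $p=\sqrt M$.

### C. Necessary Number of Columns

**Theorem 2.** *Fix $\epsilon\in(0,1)$. Let $K=1$, $1\le p\le\min\{M,N\}$ and $pD(\ell)\le(1-\epsilon)\log M$. Let $\omega_1$ be uniform on the DFT angles, and let $\varrho\to0$.*

*(a) Suppose a randomized algorithm reads $p$ columns of $S$, chosen adaptively. The total variation distance between the laws of its observations with the target and under pure noise tends to $0$. Its estimate satisfies $\Pr(|\hat\omega_1-\omega_1|\le\varrho)\to0$.*

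*(b) Suppose an algorithm observes $S\Omega$, where $\Omega$ is any $M\times p$ matrix independent of the data and the target. Then $\limsup\Pr(|\hat\omega_1-\omega_1|\le\varrho)<1$.*

So for one target and $1\ll p\le\sqrt M$, Algorithm 1 is optimal to first order. Neither adaptive column selection nor a dense random projection lowers its threshold for reliable localization.

### D. The Cost of Rank Restriction

**Theorem 3.** *Let $K=1$, $1\le p\le M^{1/5}$ and $\ell=o(\sqrt{\log M})$. With high probability, the rank-restricted algorithm has $|\hat\omega_1-\omega_1|>(\log M)/M$.*

### E. Exact MUSIC and the Power Method

Put $\lambda_+=(1+\sqrt c)^2$ and $\lambda_\ell=(1+\ell)(1+c/\ell)$.

**Theorem 4.** *Let $K=1$.*

*(a) Suppose $\ell\le\ell_0$ for a constant $\ell_0<\sqrt c$. With high probability, exact MUSIC has error greater than $M^{-1/2}$. The same holds for the power method with any $t=t(M)$.*

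*(b) Fix $\ell>\sqrt c$ and $\kappa>0$. Let $t=\lceil\kappa\log\log M\rceil$ and $\kappa^*=1/\big(2\log(\lambda_\ell/\lambda_+)\big)$. If $\kappa>\kappa^*$, the power method has error $o_P(1/M)$. If $\kappa<\kappa^*$, its error exceeds $M^{-1/2}$ with high probability.*

Part (b) shows that Theorem 2(b) does not extend to adaptively chosen products.

**Corollary 1.** *Let $K=1$. Fix $0<\ell<\sqrt c$ and $\kappa>1/D(\ell)$, and let $p=\lceil\kappa\log M\rceil$. Then Algorithm 1 has error $O_P(1/M)$. With high probability, its rank-restricted version and exact MUSIC both have error greater than $(\log M)/M$.*

Since $D(\sqrt c)>1$, the choice $\kappa=1$ is allowed for an interval of SNRs below $\sqrt c$.

## VI. NUMERICAL VALUES OF THE THRESHOLDS

Table II evaluates the leading terms for one target and $M=N$. These are values of the formulas, not simulations, and lower-order terms may matter at moderate $M$.

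**TABLE II. Leading-order thresholds for $c=1$.**

| $\ell$ | Columns for Algorithm 1 | Rank-restricted, $p\le M^{1/5}$ | Products for the power method |
|---|---|---|---|
| 0.25 | $11.2\log M$ | fails | fails, as does exact MUSIC |
| 0.5 | $2.90\log M$ | fails | fails, as does exact MUSIC |
| 2 | $0.204\log M$ | fails | $4.25\log\log M$ |
| 4 | $0.054\log M$ | fails | $1.12\log\log M$ |

## VII. CONCLUSION

For one target in the Gaussian model and $1\ll p\le\sqrt M$, fast MUSIC without rank restriction attains the best threshold possible from $p$ columns. The same number of columns handles a fixed number of separated targets of any dynamic range. Its sensitivity can exceed that of exact MUSIC, and the gain comes from the directions that the rank restriction discards. Our results do not cover targets closer than $4/\sqrt M$, a growing number of targets, or the sharp threshold for $p>\sqrt M$.

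## APPENDIX

### A. Analysis of Gaussian Matrices

**Lemma 1** ([14, Corollary 5.35], applied to real and imaginary parts). *If $G$ is $n\times d$ standard Gaussian with $d\le n$, then $\|G^HG/n-I\|=O_P(\sqrt{d/n})$.*

**Lemma 2.** *Let $\zeta(\omega)=a(\omega)^Hg$, where $g\sim\mathcal{CN}(0,\Sigma)$ and $\Sigma$ is diagonal with trace at most $M$. For $0<s<1$ and any arc $J$,*
$$\mathbb E\sup_Je^{s|\zeta|^2}\le C_s(1+M|J|).$$
*If $\Sigma=I$, the maximum of $|\zeta|^2$ over the DFT angles is $(1+o_P(1))\log M$.*

*Proof.* Use $\sup_Jf\le|J|^{-1}\int_Jf+\int_J|f'|$ with $f=e^{s|\zeta|^2}$. The Gaussians $\zeta$ and $\zeta'$ have variances at most $1$ and $M^2$. Hölder's inequality therefore gives $\mathbb Ef\le C_s$ and $\mathbb E|f'|\le C_sM$. The last claim concerns $M$ independent unit exponentials. ∎

**Lemma 3.** *Let $\xi=\|m+\sigma g\|^2$, where $g\sim\mathcal{CN}(0,I_p)$, $\sigma^2\le c$, $\|m\|^2\le\mu p$ and $\mu\ge1$. For every $\lambda>0$,*
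$$\Pr\big(|\xi-\mathbb E\xi|\ge\mu p(1+c)(\tau(\lambda)-1)\big)\le2e^{-pD(\lambda)} .$$

*Proof.* For $|s|<1/c$,
$$\log\mathbb Ee^{s(\xi-\mathbb E\xi)}=p\big[-\log(1-s\sigma^2)-s\sigma^2\big]+\frac{s^2\sigma^2\|m\|^2}{1-s\sigma^2}.$$
This is a power series in $s$ with nonnegative coefficients, each nondecreasing in $\sigma^2$ and $\|m\|^2$. At $s=\pm\lambda/(c(1+\lambda))$ it is therefore at most
$$\mu p\Big[\log(1+\lambda)-\frac{\lambda}{1+\lambda}+\frac{\lambda^2}{c(1+\lambda)}\Big].$$
The deviation level equals $\mu p\lambda(2+c+\lambda)$. Subtracting $|s|$ times this level leaves $-\mu pD(\lambda)$, and Chernoff's bound applies to each tail. ∎

**Lemma 4** ([15], [16]). *Let $K=1$ and fix $\ell$. The following limits hold in probability. The spectrum of $S$ converges to the Marchenko–Pastur law, whose right edge is $\lambda_+$. If $\ell<\sqrt c$, then $\sigma_1(S)\to\lambda_+$. If $\ell>\sqrt c$, then $\sigma_1(S)\to\lambda_\ell>\lambda_+$ and $\sigma_2(S)\to\lambda_+$, and the squared overlap of the top eigenvector with $a_1$ has a positive limit.*

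### B. Analysis of Uniform Sampling

Assume $p\le\sqrt M$ and put $\delta=p^{-1/2}$, so that $\sqrt{p/M}\le\delta$. Statements about independence are conditional on $\Pi$.

The $N\times p$ matrix $Q=Y^H\Pi W^{-1/2}/\sqrt N$ has orthonormal columns and is a function of $\Pi^HY$. Moreover,
$$F=YQ/\sqrt N,\qquad \Pi^HF=W^{1/2}. \tag{4}$$
Put $G=(I-\Pi\Pi^H)ZQ$. Its sampled rows are zero. Its other rows form a standard Gaussian matrix independent of $(\Pi^HZ,X)$.

Let $R_\Pi=\Pi^HR\Pi\succeq I$ and $W_0=R_\Pi^{-1/2}WR_\Pi^{-1/2}$. Then $NW_0$ is Wishart with identity covariance and $N$ degrees of freedom. By Lemma 1,
$$\|W_0-I\|=O_P(\sqrt{p/M}). \tag{5}$$

Write $A\Phi A^H=U\Lambda U^H$, where $U$ has $K$ orthonormal columns and $\Lambda$ is diagonal. Let $\mathcal U$ be the range of $U$.

**Lemma 5.** *We have $\sigma_p(F)^2\ge(1+c)(1-O_P(\delta))$ and $\|P_{\mathcal U^\perp}F\|^2\le(1+c)(1+O_P(\delta))$.*

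*Proof.* Let $\mathcal V=\mathcal U+\operatorname{range}(\Pi)$. The matrix $P_{\mathcal V^\perp}Y=P_{\mathcal V^\perp}Z$ is independent of $Q$, and $\dim\mathcal V\le p+K$. Lemma 1 gives $\|F^HP_{\mathcal V^\perp}F-cI\|=O_P(\delta)$.

By (4) and (5), $F^HP_{\mathcal V}F\succeq W\succeq(1-O_P(\delta))I$. This proves the first claim.

The space $\mathcal V'=\mathcal V\cap\mathcal U^\perp$ has dimension at most $p$. Hence $\|P_{\mathcal V'}F\|^2\le\|P_{\mathcal V'}Z\|^2/N\le1+O_P(\delta)$. Since $P_{\mathcal U^\perp}=P_{\mathcal V'}+P_{\mathcal V^\perp}$, the second claim follows. ∎

### C. Proof of Theorem 1

Replacing $\ell$ by $\min\{\ell,\log M\}$ preserves the hypotheses and the conclusion, so assume $\ell\le\log M$. Put $\nu=\min\{\ell,1\}$. Since $D(\ell)\le(1/c+1/2)\ell^2$ and $p\to\infty$, we have $\delta=o(\nu)$.

By (2), $A^HA=I+O(M^{-1/2})$. Thus $U=A\Theta$ with $\|\Theta\|=O(1)$, every row of $U$ has norm $O(M^{-1/2})$, and $\Lambda\succeq\ell_1I$ with $\ell_1=(1-O(M^{-1/2}))\ell$.

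Define the seminorm $h(x)=\sqrt{M/p}\,\|\tilde U^Hx\|$. Fix $\eta\in(0,1/2)$ with $(1-2\eta)^2(1+\epsilon)>1$, and put
$$\tau=\tau(\ell),\qquad\tau'=1+(1-\eta)(\tau-1).$$

**Lemma 6.** *Uniformly in $\omega$,*
$$h\big(P_{\mathcal U^\perp}a(\omega)\big)\le(1+O_P(\delta))\sqrt{\tau'}+O_P(1)\,\|U^Ha(\omega)\| .$$

*Proof.* Let $F_0=ZQ/\sqrt N$ and $T=F_0^H\Pi$. Then $\mu:=\max\{1,\|T\|^2\}=1+O_P(\delta)$, and
$$F_0^H=T\Pi^H+G^H/\sqrt N. \tag{6}$$
Condition on $(\Pi,\Pi^HZ,X)$. Since $M\|\Pi^Ha(\omega)\|^2=p$, the variable $\xi(\omega)=M\|F_0^Ha(\omega)\|^2$ has the form in Lemma 3. Its conditional mean is at most $\mu p(1+c)$.

Take $\lambda=(1-2\eta)\ell$. The ratio $D(x)/x^2$ is decreasing, so $pD(\lambda)\ge(1-2\eta)^2(1+\epsilon)\log M$. By convexity, $\tau(\lambda)-1\le(1-2\eta)(\tau-1)$.

Let $\Psi$ be $\xi$ minus its conditional mean. A union bound gives, with high probability,
$$|\Psi|\le\mu p(1+c)(1-2\eta)(\tau-1)$$
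on a uniform grid of $\lceil M\log M\rceil$ angles. Now $\Psi$ is a real trigonometric polynomial of degree less than $M$. Bernstein's inequality $\|\Psi'\|_\infty\le M\|\Psi\|_\infty$ extends the bound to the whole circle, at the cost of a factor $(1-\pi/\log M)^{-1}$. Hence, with high probability,
$$\sup_\omega\xi(\omega)\le\mu p(1+c)\tau'. \tag{7}$$

For $w=P_{\mathcal U^\perp}a(\omega)$ we have $F^Hw=F_0^Hw$. Therefore
$$\|\tilde U^Hw\|\le\frac{\|F_0^Ha(\omega)\|+\|F_0^HU\|\,\|U^Ha(\omega)\|}{\sigma_p(F)} .$$
By (6) and the bound on the rows of $U$, $\|F_0^HU\|=O_P(\sqrt{p/M})$. Apply (7) and Lemma 5. ∎

**Lemma 7.** *Uniformly over unit vectors $x\in\mathcal U$, we have $h(x)^2\ge(1-O_P(\delta))\tau$.*

*Proof.* Each entry of $(M/p)A^H\Pi\Pi^HA$ is an average of $p$ unit-modulus numbers sampled without replacement. Its mean is the corresponding entry of $A^HA$, and its variance is at most $1/p$. Thus $B=\Pi^HU$ satisfies $\|(M/p)B^HB-I\|=O_P(\delta)$.

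Put $L=I+\Lambda$. The regression coefficient of $U^HY$ on $\Pi^HY$ is $\Gamma=LB^HR_\Pi^{-1}$. Since $R_\Pi=I+B\Lambda B^H$, the explained covariance is
$$H=\Gamma R_\Pi\Gamma^H=L\big((B^HB)^{-1}+\Lambda\big)^{-1}L .$$
The function $z\mapsto(1+z)^2/(b+z)$ is increasing on $z\ge0$ when $b\ge1$. Using $\Lambda\succeq\ell_1I$ and $\ell p/M=O(\delta)$, we get
$$H\succeq(1-O_P(\delta))\frac pM(1+\ell)^2I .$$

The regression residual is independent of $Q$. By (4),
$$E:=U^HF=\Gamma W^{1/2}+(L-H)^{1/2}G_1/\sqrt N,$$
where $G_1$ is $K\times p$ standard Gaussian and independent of $W$. By (5), the conditional mean $\Xi$ of $EE^H$ given $(\Pi,W)$ satisfies
$$\Xi=\Gamma W\Gamma^H+\frac pN(L-H)\succeq(1-O_P(\delta))H+\frac pNL\succeq(1-O_P(\delta))\frac pM(1+c)\tau I .$$

Write $\Xi^{-1/2}E=E_0+JG_1/\sqrt p$, where $E_0E_0^H+JJ^H=I$. Then
$$\Xi^{-1/2}EE^H\Xi^{-1/2}-I=J\Big(\frac{G_1G_1^H}{p}-I\Big)J^H+\frac{JG_1E_0^H+E_0G_1^HJ^H}{\sqrt p}.$$
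The right side is $O_P(\delta)$, because $K$ is fixed and $\|J\|,\|E_0\|\le1$. Hence $\sigma_K(E)^2\ge(1-O_P(\delta))(p/M)(1+c)\tau$.

For a unit $x\in\mathcal U$, take $y=E^H(EE^H)^{-1}U^Hx$. Then $Fy=x+P_{\mathcal U^\perp}Fy$ and $\|y\|\le1/\sigma_K(E)$. Since $Fy$ lies in the range of $\tilde U$,
$$\|\tilde U^Hx\|^2\ge\frac{|x^HFy|^2}{\|Fy\|^2}\ge\frac{\sigma_K(E)^2}{\sigma_K(E)^2+\|P_{\mathcal U^\perp}F\|^2}.$$
The last expression increases with $\sigma_K(E)$. Insert the lower bound on $\sigma_K(E)$, and use Lemma 5 and $\tau p/M=O(\delta)$. ∎

*Completing the proof of Theorem 1.* Let $\omega_k$ be the target nearest to $\omega$, and put $d=\pi/(M|\omega-\omega_k|)$. Every other target is at least $2/\sqrt M$ from $\omega$. By (2),
$$P_{\mathcal U}a(\omega)=\big(a_k^Ha(\omega)\big)a_k+e,\qquad\|e\|=O(M^{-1/2}),$$
and so $h(e)=O(\delta)$.

Since $\tau\ge1+\ell$, we have $\sqrt{\tau'/\tau}\le1-\eta\nu/4$. Put $h_*=\min_kh(a_k)$. Lemmas 6 and 7 give, uniformly in $\omega$,
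$$h(a(\omega))\le d\,h(a_k)+\big[1-\eta\nu/4+O_P(1)(\delta+d)\big]h_* . \tag{8}$$

Let $\varrho$ be any sequence with $M\nu\varrho\to\infty$. With high probability, (8) has two consequences.

1. If $|\omega-\omega_k|\ge M^{-1/2}$, then $h(a(\omega))<h_*$. Indeed $h(a_k)\le\sqrt{M/p}$, so $d\,h(a_k)\le\pi\delta=o(\nu)$, and also $d\le\pi\delta$.
2. If $|\omega-\omega_k|\ge\varrho$, then $d=o(\nu)$, and so $h(a(\omega))<h(a_k)$.

Suppose the angles chosen so far lie within $M^{-1/2}$ of distinct targets. The $M^{-1/2}$-neighborhoods of those targets have been deleted, and no other target has been deleted. The next maximizer thus has $h\ge h_*$. By the first consequence, it lies within $M^{-1/2}$ of a new target. By the second, it lies within $\varrho$ of that target. Induction covers all $K$ targets. Since $\varrho$ was arbitrary, the error is $O_P(1/(M\nu))$. ∎

### D. Proof of Theorem 2

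Fix the algorithm's random seed. In both parts we may assume that it observes $Sv_1,\dots,Sv_p$, where $V=[v_1,\dots,v_p]$ has orthonormal columns, possibly chosen adaptively. Put $\tilde S=SV(V^HSV)^{-1}V^HS$ and $\beta=\ell/(1+\ell)$. Let $\mathbb E_0$ denote expectation under pure noise.

**Lemma 8.** *Let $U$ have $k$ orthonormal columns. The likelihood ratio of the observations under $R=I+\ell UU^H$ against $R=I$ is*
$$\mathcal L=(1+\ell)^{-kp}\,\det\big(I+\ell U^HVV^HU\big)^{-(N-p)}\exp\big(N\beta\operatorname{tr}U^H\tilde SU\big). \tag{9}$$

*Proof.* Let $V_i$ and $\tilde S_i$ be built from the first $i$ queries. Under pure noise and given the first $i$ answers, $N(S-\tilde S_i)$ is Wishart with $N-i$ degrees of freedom and covariance $I-V_iV_i^H$.

This follows by induction, as in [12]. Given the past, $v_{i+1}$ is fixed, and the new answer reveals one column of this Wishart matrix in a suitable basis. The Schur complement of that column is $N(S-\tilde S_{i+1})$. It is Wishart with one fewer degree of freedom and is independent of the revealed column.

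The likelihood ratio of $Y$ is $(1+\ell)^{-kN}\exp(N\beta\operatorname{tr}U^HSU)$. Taking its conditional expectation replaces $S$ by $\tilde S$ and multiplies by $\det\big(I-\beta U^H(I-VV^H)U\big)^{-(N-p)}$. Since $1-\beta=1/(1+\ell)$, this gives (9). ∎

*Completing the proof of Theorem 2.* Let $\mathcal L_b$ be the likelihood ratio for a target at the $b$-th DFT angle, and put $e_b=\|V^Ha(2\pi b/M)\|^2$. Let $\eta>0$ be a small constant depending on $\epsilon$ and $c$. Consider any set $\mathcal B$ of indices with $|\mathcal B|\ge\gamma M$, for a fixed $\gamma>0$, on which
$$e_b\le(1+\eta)p/M\quad\text{always}. \tag{10}$$
We claim that $|\mathcal B|^{-1}\sum_{b\in\mathcal B}\mathcal L_b\to1$ in $L^1$ under pure noise, uniformly over algorithms.

*Cross moments.* Steering vectors at distinct DFT angles are orthonormal. Apply (9) with $k=2$ and use Hadamard's inequality on the $2\times2$ determinant. This shows that $\mathcal L_b\mathcal L_{b'}$ is at most the two-target likelihood ratio. Hence
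$$\mathbb E_0\mathcal L_b\mathcal L_{b'}\le1\qquad(b\ne b'). \tag{11}$$

*Tails.* Put $s=\eta/(1+\ell)$ and $\ell'=(1+s)\ell/(1-s\ell)$, so that $\ell'/(1+\ell')=(1+s)\beta$. Let $\mathcal L_b'$ be the likelihood ratio at power $\ell'$. By (9),
$$\log\frac{\mathcal L_b^{1+s}}{\mathcal L_b'}=p\,\psi(1)+(N-p)\psi(e_b),\qquad\psi(x)=\log(1+\ell'x)-(1+s)\log(1+\ell x).$$
Since $\ell'\ge(1+s)\ell$, we have $\psi'(x)\le\ell'-(1+s)\ell$ for $x\ge0$. Therefore
$$\psi(e_b)\le\frac{s(1+s)\ell^2}{1-s\ell}\,e_b .$$
Also,
$$\psi(1)=-\log(1-s\ell)-s\log(1+\ell)\le s\big[\ell-\log(1+\ell)\big]+\frac{s^2\ell^2}{2(1-s\ell)} .$$
Use (10), the bounds $s\le\eta$, $s\ell\le\eta$ and $\ell^2\le cD(\ell)$, and $\mathbb E_0\mathcal L_b'=1$. They give
$$\mathbb E_0\mathcal L_b^{1+s}\le\exp\big((1+O(\eta))\,s\,pD(\ell)\big).$$
Put $n_*=M^{1-\epsilon/2}$. For small enough $\eta$,
$$\mathbb E_0\big[\mathcal L_b\mathbf 1\{\mathcal L_b>n_*\}\big]\le n_*^{-s}\,\mathbb E_0\mathcal L_b^{1+s}\le e^{-s\epsilon(\log M)/4}. \tag{12}$$
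This tends to $0$, because $\ell\le\sqrt{c\log M}$.

The average of the variables $\mathcal L_b\mathbf 1\{\mathcal L_b\le n_*\}$ has mean $1-o(1)$ by (12). By (11), its second moment is at most $1+n_*/|\mathcal B|=1+o(1)$. It therefore tends to $1$ in $L^2$, and (12) removes the truncation. The claim follows.

For columns, $e_b=p/M$ for every $b$. Taking $\mathcal B$ to be all indices proves the total variation statement in (a).

For estimation, split $\mathcal B$ into a fixed number $n$ of nearly equal groups, consecutive around the circle. Apply the claim to each group. Whichever group contains the target, the law of $\hat\omega_1$ is within $o(1)$ of its law under pure noise. For large $M$, any angle is within $\varrho$ of at most two groups. Given that the target is in $\mathcal B$, the success probability is thus at most $2/n+o(1)$. Since $n$ is arbitrary, it tends to $0$. This completes (a).

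In (b), $V$ is fixed and $\sum_be_b=p$. By Markov's inequality, (10) holds for at least a fraction $\eta/(1+\eta)$ of the indices. Taking these as $\mathcal B$, the failure probability is at least $\eta/(1+\eta)-o(1)$. ∎

### E. Proof of Theorem 3

**Lemma 9.** *Let $\mu_1>\mu_2>\cdots$ be the eigenvalues of a $p\times p$ complex Wishart matrix with identity covariance and $n\ge p\ge2$ degrees of freedom. Then $1/(\mu_1-\mu_2)=O_P(\sqrt{p/n})$.*

*Proof.* By Lemma 1, $\mu_2\le n+C\sqrt{np}$ with probability arbitrarily close to one, for a large constant $C$. Condition on such $\mu_2,\dots,\mu_p$. By [17], the density of $\mu_1$ on $(\mu_2,\infty)$ is proportional to $x^{n-p}e^{-x}\prod_{i\ge2}(x-\mu_i)^2$.

On the interval of length $\sqrt{n/p}$ starting at $\mu_2$, its logarithmic derivative is at least $(n-p)/x-1\ge-C'\sqrt{p/n}$. So the density falls by at most a factor $e^{C'}$ across that interval. It is therefore at most $2e^{C'}\sqrt{p/n}$ on the first half. For $z\le1/2$, the conditional probability that $\mu_1-\mu_2<z\sqrt{n/p}$ is at most $2e^{C'}z$. ∎

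*Completing the proof of Theorem 3.* Put $b=(I-\Pi\Pi^H)a_1$ and $f^H=XQ/\sqrt N$. By (4),
$$F=\Pi W^{1/2}+G/\sqrt N+bf^H. \tag{13}$$
Regressing $X$ on $\Pi^HY$ gives
$$f^H=\ell\,a_1^H\Pi R_\Pi^{-1}W^{1/2}+\varsigma\,g^H/\sqrt N, \tag{14}$$
where $\varsigma^2\le\ell$ and $g\sim\mathcal{CN}(0,I_p)$ is independent of $(W,G)$.

We have $\|R_\Pi-I\|=\ell p/M$, $\|f\|=O_P\big((1+\ell)\sqrt{p/M}\big)$ and $\|G^Hb\|=O_P(\sqrt p)$. Consequently,
$$\|F^HF-A_0\|=O_P\Big(\frac{p\log M}{M}\Big),\qquad A_0=W_0+G^HG/N .$$
The matrix $NA_0$ is Wishart with identity covariance and $M+N-p$ degrees of freedom. Let $y_0$ be its top unit eigenvector, with a uniformly random phase. Then $y_0$ is uniform on the sphere and independent of $g$.

The algorithm uses the direction $Fy$, where $y$ is a top unit eigenvector of $F^HF$. By Lemma 9 and the Davis–Kahan theorem, its phase can be chosen so that
$$\|y-y_0\|=O_P\big(p^{3/2}M^{-1/2}\log M\big)=o_P(p^{-1/2}).$$
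For $p=1$ we simply take $y=y_0$.

We now evaluate $\sqrt M\,a(\omega)^HFy$ term by term in (13), uniformly in $\omega$.

- By (5), the first term is $\zeta_1(\omega)+o_P(1)$, where $\zeta_1(\omega)=\sqrt M\,a(\omega)^H\Pi y_0$.
- Lemma 2, applied to each column of $G$, gives $\sup_\omega\|G^Ha(\omega)\|^2=O_P(p\log M)$. Replacing $y$ by $y_0$ in the second term thus costs $o_P(\sqrt{\log M})$. The vector $y_0$ depends on $G$ only through $G^HG$. So the direction of $Gy_0$ is uniform on the unsampled coordinates and independent of $y_0$, while $\|Gy_0\|^2=(1+o_P(1))M$. Hence the second term is $\sqrt c\,\zeta_2(\omega)+o_P(\sqrt{\log M})$, where $\zeta_2(\omega)=a(\omega)^Hg_2$ and $g_2\sim\mathcal{CN}(0,I_M)$ is independent of $y_0$. The sampled coordinates of $g_2$ contribute only $O_P(p/\sqrt M)$.
- By (5) and (14), $\sqrt M|f^Hy|=O_P(1+\ell)$. The third term is therefore $o_P(\sqrt{\log M})$.

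It follows that
$$\sqrt M\,a(\omega)^HFy=\zeta_1(\omega)+\sqrt c\,\zeta_2(\omega)+o_P(\sqrt{\log M}). \tag{15}$$

Write $y_0$ as a normalized Gaussian vector. Lemma 2 shows that $\zeta_1$ and $\zeta_2$ are both $O_P(\sqrt{\log\log M})$ on the arc $|\omega-\omega_1|\le(\log M)/M$. So (15) is $o_P(\sqrt{\log M})$ there.

Let $\omega^*$ maximize $|\zeta_2|$ over the DFT angles. It is independent of $y_0$, so $\mathbb E|\zeta_1(\omega^*)|^2=1$. At $\omega^*$, the modulus of (15) is $(\sqrt c+o_P(1))\sqrt{\log M}$. The highest peak thus lies outside the arc with high probability. ∎

### F. Proof of Theorem 4

**Lemma 10.** *Let $\tilde U=x$ be a random unit vector whose law is invariant under the unitary maps fixing $a_1$. Put $q=M|a_1^Hx|^2$. If $q=o_P(\log M)$, the error exceeds $M^{-1/2}$ with high probability. If $q/\log M\to\infty$ in probability, the error is $o_P(1/M)$.*

*Proof.* Put $\alpha=a_1^Hx$. By invariance, the component of $x$ orthogonal to $a_1$ has the direction of $(I-a_1a_1^H)g$, where $g$ is standard Gaussian and independent of $\alpha$. With $\zeta(\omega)=a(\omega)^Hg$, uniformly in $\omega$,
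$$\sqrt M\,a(\omega)^Hx=\sqrt M\,\alpha\,a(\omega)^Ha_1+(1+o_P(1))\sqrt{1-|\alpha|^2}\,\big(\zeta(\omega)+O_P(1)\big).$$
By Lemma 2, the supremum of $|\zeta|^2$ over the circle is $(1+o_P(1))\log M$. Its supremum within $M^{-1/2}$ of $\omega_1$ is at most $(1/2+o_P(1))\log M$. This proves the first claim.

In the second case the first term dominates at $\omega_1$. Any maximizer then satisfies $|a(\hat\omega_1)^Ha_1|\to1$ in probability, which forces $M|\hat\omega_1-\omega_1|\to0$. ∎

**Lemma 11.** *Let $v_i$ be the eigenvectors of $S$, with a uniformly random basis in any kernel. Let $\boldsymbol\sigma$ denote the eigenvalues, and put $w_i=|a_1^Hv_i|^2$. If $\ell\le\ell_0<\sqrt c$, then $\max_i\mathbb E[w_i\mid\boldsymbol\sigma]=O_P(1/M)$.*

*Proof.* Under pure noise, $w$ is uniform on the simplex and independent of $\boldsymbol\sigma$. With the target, its conditional density is therefore proportional to $\exp(\sum_rz_rw_r)$, where $z_r=N\beta\sigma_r$ and $\beta=\ell/(1+\ell)$.

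The marginal density $\phi$ of $w_i$ is log-concave, and so is its survival function [18]. Hence $\Pr(w_i>x\mid\boldsymbol\sigma)\le e^{-\phi(0)x}$, and $\mathbb E[w_i\mid\boldsymbol\sigma]\le1/\phi(0)$.

Rescale the other coordinates by $1-x$ and differentiate. This gives
$$(1-x)\frac{\phi'(x)}{\phi(x)}=-(M-2)+z_i-\mathbb E\Big[\sum_rz_rw_r\,\Big|\,w_i=x,\boldsymbol\sigma\Big].$$
Integrate against $\phi$ and use $\int_0^1(1-x)\phi'=1-\phi(0)$ to obtain
$$\phi(0)=M-1+N\beta\big(\mathbb E[a_1^HSa_1\mid\boldsymbol\sigma]-\sigma_i\big).$$

Now $a_1^HSa_1-(1+\ell)\to0$ in $L^1$. Also $\sigma_1\le\lambda_++o_P(1)$, by Lemma 4 at $\ell_0$ and stochastic monotonicity in $\ell$. Uniformly in $i$,
$$\frac{\phi(0)}{N}\ge c+\ell-\beta\lambda_+-o_P(1)=\frac{(\sqrt c-\ell)^2}{1+\ell}-o_P(1),$$
and the main term is bounded away from zero. ∎

*Completing the proof of Theorem 4.* Both the top eigenvector, taken with a random phase, and the power iterate have the invariance required by Lemma 10.

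(a) For exact MUSIC, Lemma 11 gives $q=O_P(1)$. For the power method, write $x=\sum_i\gamma_iv_i$ with $\gamma_i\propto\sigma_i^t\,v_i^Hg$. The coordinates $v_i^Hg$ are standard Gaussian and independent of the eigenvalues and eigenvectors. Averaging over their phases gives
$$\mathbb E[q\mid\boldsymbol\sigma]=M\sum_i\mathbb E\big[|\gamma_i|^2\mid\boldsymbol\sigma\big]\,\mathbb E[w_i\mid\boldsymbol\sigma]=O_P(1).$$
Apply Lemma 10.

(b) Given $S$, the variable $a_1^HS^tg$ is Gaussian with variance between $w_1\sigma_1^{2t}$ and $\sigma_1^{2t}$. Since $t\to\infty$, Lemma 4 gives $|a_1^HS^tg|^2=(\lambda_\ell+o_P(1))^{2t}$.

Next, $\|S^tg\|^2=\sum_i\sigma_i^{2t}|v_i^Hg|^2$. Its first term is $o_P(M)$, and the remaining sum is at most $M(\lambda_++o_P(1))^{2t}$. For each $\eta>0$, a positive fraction of the eigenvalues exceeds $\lambda_+-\eta$ with high probability. Hence $\|S^tg\|^2=M(\lambda_++o_P(1))^{2t}$.

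Thus $q=(\log M)^{\kappa/\kappa^*+o_P(1)}$, and Lemma 10 gives both claims. ∎
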